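# Online Submodular Maximization beyond Matroids: The Price of Rounding Only Threshold Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Si Salem et al. reduce online maximization of weighted threshold potential (WTP) functions to online convex optimization, given a suitable randomized rounding of the decision set. We determine how much of this guarantee carries over to general monotone submodular rewards. On any decision set of rank $r$, a rounding with constant ratio $\alpha$ for WTP functions can be composed with itself to give ratio $\exp(-(1+o(1))\sqrt{\ln(1/\alpha)\ln r})$ for all monotone submodular functions, with $O(\sqrt T)$ regret. This loss is necessary. Using Hilbert series of point sets over finite fields, we construct decision sets on which WTP functions keep their matroid ratio up to any $\varepsilon>0$, while every concave relaxation and rounding loses a factor $\exp(\Omega(\sqrt{\ln r}))$ on matroid rank functions. We also prove a lower bound for all oracle-efficient online policies, in which the constant in the exponent is sharp as $\alpha\to0$.

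## 1 Introduction

In online submodular maximization (OSM), a decision maker repeatedly selects a set from a family $\mathcal X$ and then learns a submodular reward function. Si Salem, Özcan, Nikolaou, Terzi, and Ioannidis [1] reduce this problem to online convex optimization (OCO). Their rounding-augmented OCO (RAOCO) policy learns a fractional point of $\mathrm{conv}(\mathcal X)$ and plays a random rounding of it. The policy has sublinear $\alpha$-regret whenever a *sandwich property* holds: each reward has a concave upper bound, of which the rounding recovers an $\alpha$ fraction.

The reduction is stated for arbitrary $\mathcal X$. The sandwich property is verified for WTP rewards over matroids, through negatively correlated rounding. The authors observe that this kind of rounding ties their result to matroids, and they ask about extending the reduction to general submodular rewards. We consider the two limitations together. *If RAOCO works for WTP rewards on a decision set, with the relaxations of [1], what can be achieved on that set for all monotone submodular rewards?*

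Known results suggest two different answers. On matroids, matchings, and knapsacks, the ratios for the two classes are within a constant factor. On the other hand, submodular functions can be polynomially far from WTP functions. We show that the answer lies strictly between a constant and a polynomial loss. Our results are as follows.

- **A subpolynomial loss suffices.** Any rounding with constant ratio $\alpha$ for WTP functions yields, as a black box, a rounding and an online policy with ratio $\exp(-(1+o(1))\sqrt{\ln(1/\alpha)\ln r})$ for all monotone submodular functions. Here $r$ is the largest size of a feasible set.
- **No relaxation or rounding avoids this loss.** There are decision sets on which the guarantee of [1] holds up to $\varepsilon$, including its dependence on the degree, but on which matroid rank functions have no sandwich ratio above $\exp(-\Omega(\sqrt{\ln r}))$.
- **No oracle-efficient policy avoids it.** This holds even for one reward function that is known in advance. For small $\alpha$, the lower bound is the upper bound with $\alpha$ replaced by $100\alpha$.

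Table 1 compares these results with earlier ones. Sec. 2 reviews related work, and Secs. 3 and 4 give background and definitions. The main results are in Sec. 5, followed by extensions in Sec. 6 and open questions in Sec. 7. Proofs are in the appendices.

| Source | Decision set | WTP ratio | Ratio for all monotone submodular functions |
|---|---|---|---|
| [1, 2, 4] | Matroid | $\alpha_\Delta$ | at least $1-1/e$ |
| From [6, 7] | Arbitrary | $\alpha$ | $\Omega(\alpha/(\sqrt n\log n))$ |
| **Cor. 1** | Arbitrary | $\alpha$ | at least $e^{-(1+o(1))\sqrt{\ln(1/\alpha)\ln r}}$ |
| **Thm. 2** | Example | $\alpha_\Delta-\varepsilon$ | at most $e^{-\Omega(\sqrt{\ln r})}$, for any relaxation and rounding |
| **Thm. 3** | Example | $\alpha<1/100$ | $O(e^{-\sqrt{\ln(1/(100\alpha))\ln r}})$, for any oracle-efficient policy |

*Table 1. Here $n$ is the size of the ground set, $r\le n$ is the rank, and $\alpha_\Delta=1-(1-1/\Delta)^\Delta$ for potentials of degree at most $\Delta$. The parameters $\alpha$ and $\varepsilon$ are fixed.*

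## 2 Related Work

**Rounding beyond Matroids.** Chekuri, Vondrák, and Zenklusen [2] show that marginal-preserving, negatively correlated rounding characterizes projections of matroid base polytopes. For other constraints, the standard tool is monotone contention resolution [3], which handles all monotone submodular functions at once. Our hypothesis concerns threshold potentials only, and Thm. 2 shows that it is strictly weaker. Feige, Feldman, and Talgam-Cohen [5] relate roundings that do not see the objective to integrality gaps.

**Coverage versus Submodular Functions.** WTP functions are within a factor $e/(e-1)$ of coverage functions [7]. Coverage functions approximate monotone submodular functions pointwise within $O(\sqrt n\log n)$, and a factor $\Omega(n^{1/3}/\log^2n)$ is necessary [6, 7]. Pointwise approximation is the only earlier route we know from WTP to submodular guarantees on arbitrary decision sets, and it must lose a polynomial factor. The two classes have also been separated for truthful mechanisms [8] and, by a constant factor, under cardinality constraints [9].

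**Limited Independence.** Qiu and Singla [10] study which forms of negative dependence preserve submodular expectations. Closest to our examples is the work of Dughmi, Kalayci, and Patel [11], who construct pairwise independent random sets of very low rank in a linear matroid. Such a distribution rounds one fractional point. We need a family of low-rank sets that can round *every* point of its own convex hull, and Cor. 1 shows that this requirement rules out polynomial gaps. Reed–Muller rank functions also appear in a lower bound of Chekuri, Ueltzen, and Vondrák [12] for non-monotone maximization.

**Techniques.** Our positive result uses a merge-and-reduce tree, with a left-to-right accounting of marginal values reminiscent of recursive greedy [13]. Passing linear surrogates to an OCO policy is an established technique [14, 15]. The density bound on Hilbert functions in Appendix D is known [16], and hiding a random set is a standard way to prove oracle lower bounds [17].

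## 3 Technical Preliminary

**Submodularity.** Let $V$ be a ground set of size $n$. We identify $S\subseteq V$ with its indicator vector $\mathbf 1_S$ and write $y(S)=\sum_{i\in S}y_i$. A *polymatroid function* is a monotone submodular $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Let $f(i\mid U)=f(U\cup\{i\})-f(U)$. For each $U\subseteq V$, the affine function
$$\ell_{f,U}(y)=f(U)+\sum_{i\in V}y_i\,f(i\mid U)$$
satisfies $\ell_{f,U}(\mathbf 1_S)\ge f(S)$ for all $S$. Hence $f^*=\min_U\ell_{f,U}$ is a concave upper bound on $f$ [4]. We use two known facts about polymatroid functions.

- **(F1)** The Lovász extension $\hat f(y)=\int_0^1f(\{i:y_i>\tau\})\,d\tau$ is convex on $[0,1]^V$ and agrees with $f$ on sets [18].
- **(F2)** If $Z$ is a random set and $R$ contains each $i$ independently with probability $\Pr[i\in Z]$, then $\mathbb E f(R)\ge(1-1/e)\,\mathbb Ef(Z)$ [4].

**Weighted Threshold Potentials.** A *threshold potential* of degree $|A|$ is a function
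$$\Psi(y)=\min\Big\{b,\ \sum_{i\in A}w_iy_i\Big\},\qquad 0\le w_i\le b.$$
A WTP function is a nonnegative combination of threshold potentials. As in [1], its concave relaxation is the same formula evaluated at fractional points. An infinite threshold can be replaced by $b=w(A)$, and $b=0$ is trivial, so we may normalize $b=1$. We write $\alpha_\Delta=1-(1-1/\Delta)^\Delta\ge1-1/e$. This is the ratio that the argument of [1] gives on matroids for degree at most $\Delta$.

**Online Learning.** At timeslot $t\le T$, a policy plays $S_t\in\mathcal X$ and then observes $f_t$. For a reward sequence fixed in advance, its $\beta$-regret is
$$\beta\max_{S\in\mathcal X}\sum_{t=1}^Tf_t(S)-\mathbb E\sum_{t=1}^Tf_t(S_t).$$
For a deterministic OCO policy $\mathcal P$ on a convex set, $\mathrm{regret}_T(\mathcal P)$ denotes its worst-case regret on affine rewards with gradients in $[0,1]^V$. Online gradient ascent attains $O(n\sqrt T)$ on any closed convex subset of $[0,1]^V$ [19].

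## 4 Problem Formulation

A *decision set* is a nonempty family $\mathcal X\subseteq2^V$. Its *rank* is $r=\max_{S\in\mathcal X}|S|$, and $\mathcal Y=\mathrm{conv}(\mathcal X)$. A *rounding* is a random map $\Xi:\mathcal Y\to\mathcal X$.

**Definition 1** (Sandwich property [1, Asm. 2]). A class $\mathcal F$ has *sandwich ratio* $\beta$ on $\mathcal X$ if there is one rounding $\Xi$ such that each $f\in\mathcal F$ has a concave $\tilde f:\mathcal Y\to\mathbb R$ with
$$\tilde f(\mathbf 1_S)\ge f(S)\quad(S\in\mathcal X),\qquad \mathbb E f(\Xi(y))\ge\beta\tilde f(y)\quad(y\in\mathcal Y).$$

In [1] the relaxations must also share a Lipschitz constant. Our negative results do not need this condition, and our positive result satisfies it for rewards in $[0,1]$.

**Definition 2.** A rounding $\Xi$ is an *$(\alpha,\Delta)$-rounding* if $\mathbb E\Psi(\Xi(y))\ge\alpha\Psi(y)$ for all $y\in\mathcal Y$ and all threshold potentials $\Psi$ of degree at most $\Delta$. It is an *$\alpha$-rounding* if this holds for every degree.

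Given an $(\alpha,\Delta)$-rounding, RAOCO has $\alpha$-regret $O(\sqrt T)$ on uniformly Lipschitz WTP rewards of degree at most $\Delta$ [1, Cor. 1]. We ask what such a rounding implies for polymatroid rewards.

## 5 From Threshold Potentials to Submodular Functions

### 5.1 The Case of Arbitrary Decision Sets

We apply the given rounding repeatedly to averages of its own outputs. Fix integers $D\ge2$ and $J\ge1$ with $D^J\ge r$, and let
$$\beta=\frac1{\alpha^{-(J+1)}+J(D-1)}.\tag{1}$$

> **Algorithm 1: Recursive rounding of $y\in\mathcal Y$.**
>
> 1. Take an ordered complete $D$-ary tree of height $J$. Each call to $\Xi$ below uses fresh randomness.
> 2. At each leaf $v$, set $S_v=\Xi(y)$.
> 3. At each internal node $u$, from the bottom up, set $S_u=\Xi\big(\frac1D\sum_{c\text{ child of }u}\mathbf 1_{S_c}\big)$.
> 4. Select height $J$ with probability $\beta\alpha^{-(J+1)}$, and each height $0,\dots,J-1$ with probability $\beta(D-1)$. Let $S$ be the set at the leftmost node of the selected height.
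> 5. For a leaf $v$, let $U_v$ be the union of the sets $S_c$ over all left siblings $c$ of $v$ and of its ancestors. Let $U=U_v$ for a uniformly random leaf $v$.
> 6. Return $(S,U)$.

The set $S$ is feasible, and $U$ identifies an affine upper bound that $S$ competes with. Neither depends on the reward function.

**Lemma 1.** *If $\Xi$ is an $(\alpha,D)$-rounding, then $\mathbb E f(S)\ge\beta\,\mathbb E\,\ell_{f,U}(y)$ for every polymatroid function $f$ and every $y\in\mathcal Y$.*

The proof is in Appendix A. The set $U_v$ is a union of at most $J(D-1)$ feasible sets, so if it is valuable then so is one of them. Otherwise, the leaf $v$ has large marginal value over $U_v$. The rounding then forces many leaves to send an element to the root, where these marginal values add up.

**Theorem 1.** *Suppose $\mathcal X$ has an $(\alpha,D)$-rounding, and let $\beta$ be as in Eq. (1). Then polymatroid functions have sandwich ratio $\beta$ on $\mathcal X$, with relaxation $f^*$. Moreover, each deterministic OCO policy $\mathcal P$ on $\mathcal Y$ yields a policy on $\mathcal X$ whose $\beta$-regret is at most $\beta\cdot\mathrm{regret}_T(\mathcal P)$ for polymatroid rewards with values in $[0,1]$.*

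The policy obtains $y_t$ from $\mathcal P$ and draws $(S_t,U_t)$ by Alg. 1. It plays $S_t$ and passes the reward $\ell_{f_t,U_t}$ to $\mathcal P$.

For $\alpha\in(0,1)$ and $r\ge2$, take $J=\lceil\sqrt{\ln r/\ln(1/\alpha)}\,\rceil$ and $D=\lceil r^{1/J}\rceil$. Then both $D-1$ and $\alpha^{-(J-1)}$ are at most $\exp\sqrt{\ln(1/\alpha)\ln r}$, which gives the following.

**Corollary 1.** *If $\mathcal X$ has an $\alpha$-rounding, then Thm. 1 holds with*
$$\beta\ge\frac{\exp\big(-\sqrt{\ln(1/\alpha)\ln r}\big)}{\alpha^{-2}+\lceil\sqrt{\ln r/\ln(1/\alpha)}\,\rceil}.$$

### 5.2 The Case of Hilbert Series Constraints

Our examples have the form $\mathcal X=\{S:g(S)\le B\}$ for a polymatroid function $g$. We choose $g$ so that it is nearly additive across the level sets of every low-degree polynomial. A random polynomial then supplies enough independence to round threshold potentials, at almost no cost in $g$.

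Let $q$ be a prime and $V=\mathbb F_q^d$, so that $n=q^d$. Fix an odd integer $k<q$, a positive integer $p\le q$, and $\gamma\in(0,1)$. Let $P=\{0,\dots,p-1\}\subseteq\mathbb F_q$.

**Definition 3.** A polymatroid function $g$ on $V$ is *$(\gamma,\eta)$-sliceable* if, for every polynomial $h:V\to\mathbb F_q$ of degree at most $k$:

- **(S1)** $\sum_{a\in P}g(U\cap h^{-1}(a))\le g(U)/\gamma$ for all $U\subseteq V$;
- **(S2)** if $h$ is nonconstant, then $g(h^{-1}(a))\le\eta$ for all $a\in\mathbb F_q$.

**Lemma 2.** *For each $\varepsilon\in(0,1/4]$ there is a constant $K\ge2$ with the following property. Let $g$ be $(\gamma,\eta)$-sliceable, with $B\ge K\eta>0$ and $p\ge K$. Then $\{S:g(S)\le B\}$ has a rounding that is, for every $\Delta$ simultaneously, an $(\alpha,\Delta)$-rounding with*
$$\alpha=(1-\varepsilon)\,\gamma\,\frac pq\Big(\alpha_\Delta-\frac1{(k+2)!}-\varepsilon\Big).$$

The proof is in Appendix B.

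**The Hilbert Series.** Let $\rho_s(S)$ be the dimension of the space of functions on $S$ that are given by polynomials of total degree at most $s$. This is the rank function of a linear matroid, namely that of a Reed–Muller code. Define
$$H(S)=(1-\xi)\sum_{s\ge0}\xi^s\rho_s(S),\qquad \xi=\gamma^{1/(kp)},\qquad\Lambda=\sum_{j=0}^{q-1}\xi^j\ge\gamma p .$$
The function $H$ is a convex combination of matroid rank functions, so it is a polymatroid function with $H(S)\le|S|$. Call a monomial *reduced* if all its exponents are below $q$. The reduced monomials of degree at most $s$ form a basis of the polynomial functions on $V$ of degree at most $s$. Hence $H(V)$ is the sum of $\xi^{\deg}$ over all reduced monomials, which equals $\Lambda^d$.

**Lemma 3.** *The function $H$ is $(\gamma,\ kH(V)/\Lambda)$-sliceable.*

Although $H$ is nearly additive across slices, it is far from additive across other partitions. We show this in two regimes, in both of which $q\to\infty$.

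- **Regime I:** $k$ and $\gamma$ are arbitrary constants, and $p=q$.
- **Regime II:** $k=1$, $\gamma=1/e$, and $p=\lceil\delta q\rceil$ for a constant $\delta\in(0,1/10)$.

**Lemma 4.** *In each regime there is a constant $\kappa>0$, equal to $\ln(1/(10\delta))$ in Regime II, for which the following holds. If $q$ is large and $d=\lceil\ln(4q)/\kappa\rceil$, then $V$ can be partitioned into $2q$ sets $Z$, each with $H(Z)\ge H(V)/4$.*

Lemmas 3 and 4 are proved in Appendices C and D. For this choice of $d$ we have $\kappa\ln n=\kappa d\ln q\le(\ln q+\ln4+\kappa)^2$, and so
$$q=\Omega\big(e^{\sqrt{\kappa\ln n}}\big).\tag{2}$$

These lemmas already give a large integrality gap for $H$. Definition 1, however, allows relaxations that bound $f$ only on feasible sets. To exclude these as well, we construct several rewards that call for incompatible roundings of the same point.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon>0$ such that, for infinitely many $n$, some downward-closed $\mathcal X$ on $n$ elements has both of the following properties.*

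1. *One rounding of $\mathcal X$ is an $(\alpha_\Delta-\varepsilon,\Delta)$-rounding for every $\Delta$. In particular, it is a $(1-1/e-\varepsilon)$-rounding.*
2. *If the rank functions of linear matroids have sandwich ratio $\beta$ on $\mathcal X$, then $\beta\le\exp(-c_\varepsilon\sqrt{\ln n})\le\exp(-c_\varepsilon\sqrt{\ln r})$.*

The proof is in Appendix E. Part 2 places no computational restriction on the relaxation or the rounding.

### 5.3 Computational Complexity

**Cost of the Policy.** For fixed $\alpha$, the policy of Cor. 1 makes at most $2D^J\le2^{J+1}r=r^{1+o(1)}$ calls to $\Xi$ per timeslot. It also makes $n+1$ value queries and one OCO update. It never evaluates $f^*$.

**A Lower Bound for All Policies.** A policy need not rely on the sandwich property. We therefore consider arbitrary randomized policies that play feasible sets and access $\mathcal X$ through three oracles:

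- a membership oracle for $\mathcal X$;
- an oracle returning an exact maximizer of a given linear function over $\mathcal X$;
- a rounding oracle which, given $y$, returns a sample of $\Xi(y)$ or reports that $y\notin\mathcal Y$.

These oracles suffice for the policy of Cor. 1, since polynomially many linear optimizations compute a projection onto $\mathcal Y$ to any inverse-polynomial accuracy.

**Theorem 3.** *For every $\alpha\in(0,1/3]$ there are constants $C,\kappa>0$, with $\kappa\ge\ln(1/(100\alpha))$, such that the following holds for infinitely many $n$. There is a fixed polymatroid function $f:2^V\to[0,1]$ such that, for every $\beta\in(0,1]$ and every policy whose horizon $T$ and total number of oracle calls are at most $e^{\sqrt n}$, some downward-closed $\mathcal X$ with an $\alpha$-rounding forces $\beta$-regret at least*
$$\Big(\frac\beta7-C\,e^{-\sqrt{\kappa\ln n}}\Big)T$$
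*on the sequence $f_1=\dots=f_T=f$.*

The proof is in Appendix F. Together with Cor. 1, the theorem places the optimal coefficient of $\sqrt{\ln r}$ in the exponent between $\sqrt\kappa$ and $\sqrt{\ln(1/\alpha)}$. The ratio of these two bounds tends to $1$ as $\alpha\to0$.

## 6 Extensions

**Dynamic Setting.** The proof of Thm. 1 compares rewards one timeslot at a time, so it applies to any sequence of feasible comparators. The dynamic $\beta$-regret of our policy is therefore at most $\beta$ times the dynamic regret of $\mathcal P$ for the same path length.

**Integrality Gaps.** Lemma 1 uses only the inequalities $\Pr[\Xi(y)\cap A\ne\emptyset]\ge\alpha\min\{1,y(A)\}$. Suppose that $\max_{\mathcal X}f\ge\alpha\max_{\mathcal Y}\tilde f$ for every weighted coverage function $f$ and its WTP relaxation $\tilde f$. For each $y$, apply the minimax theorem to the game in which $S\in\mathcal X$ plays against $A\subseteq V$ with payoff $\mathbf 1[S\cap A\ne\emptyset]-\alpha\min\{1,y(A)\}$. This gives a rounding that satisfies those inequalities. Thus, on any decision set, a constant integrality gap for coverage functions implies a gap of $\exp(O(\sqrt{\ln r}))$ for $f^*$, for every polymatroid function $f$.

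**Bounded Degree.** If only an $(\alpha,\Delta)$-rounding is available, for constants $\alpha<1$ and $\Delta\ge2$, then Thm. 1 with $D=\Delta$ gives $\beta=\Omega(r^{-\ln(1/\alpha)/\ln\Delta})$. For the relaxation $f^*$, this exponent is optimal up to constant factors in $\alpha$ and $\Delta$.

**Proposition 1.** *Let $\alpha=m/(24\Delta)$ for integers $1\le m\le\Delta/2$, and let $\tau=\ln(1/(24\alpha))/\ln(4\Delta)$. For all large $r$, there is a decision set of rank $r$ that has an $(\alpha,\Delta)$-rounding and on which some coverage function satisfies $\max_{\mathcal X}f\le r^{-\tau}\max_{\mathcal Y}f^*$.*

The proof is in Appendix G.

## 7 Conclusion

On a general decision set, extending the guarantee of [1] from WTP rewards to monotone submodular rewards costs a factor $\exp(\Theta(\sqrt{\ln r}))$ in the worst case. This remains true when the WTP ratio is arbitrarily close to its value on matroids. We do not know the exact constant in the exponent for fixed $\alpha$. It also remains open whether a constant-ratio rounding for WTP functions implies a contention resolution scheme with balance $r^{-o(1)}$.

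# Appendices

## A Proofs of Lemma 1 and Theorem 1

Let $m_j=\mathbb Ef(S_u)$ for a node $u$ of height $j$. For a leaf $v$, let $v=u_0,u_1,\dots,u_J$ be its path to the root, and let $C_v=\bigcap_{j=0}^JS_{u_j}$. A maximum over the empty set is taken to be $0$.

*Contributions of the Leaves.* Suppose the leaf $v'$ is to the left of $v$. Then $v'$ lies in the subtree of a left sibling $c$ of some $u_j$, so $C_{v'}\subseteq S_c\subseteq U_v$. Every $C_v$ is contained in the set at the root. Adding these sets from left to right and using diminishing returns, we get
$$f(S_{\mathrm{root}})\ge\sum_v\max_{i\in C_v}f(i\mid U_v).\tag{3}$$

*Survival along a Path.* Fix $v$, and let $\mathcal G$ consist of the sets at all nodes other than $u_1,\dots,u_J$. It determines $S_v$ and $U_v$, and it is independent of the fresh randomness used at $u_1,\dots,u_J$. We claim that every $A\subseteq S_v$ determined by $\mathcal G$ satisfies
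$$\Pr[A\cap C_v\ne\emptyset\mid\mathcal G]\ge(\alpha/D)^J|A|.\tag{4}$$

We construct sets $A=A_0\supseteq A_1\supseteq\dots\supseteq A_J$ with $A_j\subseteq S_{u_j}$ and $|A_j|\le D^{J-j}$. The size bound holds for $j=0$ because $r\le D^J$. Given $A_{j-1}$, partition it by a fixed rule into at most $D^{J-j}$ blocks of size at most $D$. Let $A_j$ contain one element of $Q\cap S_{u_j}$ for each block $Q$ that meets $S_{u_j}$.

The point rounded at $u_j$ has coordinates at least $1/D$ on $A_{j-1}$. Apply Definition 2 to the potential $z\mapsto\min\{1,z(Q)\}$. Given $\mathcal G$ and $S_{u_1},\dots,S_{u_{j-1}}$, the block $Q$ meets $S_{u_j}$ with probability at least $\alpha|Q|/D$. Summing over blocks and iterating gives $\mathbb E[\,|A_J|\mid\mathcal G]\ge(\alpha/D)^J|A|$. Since $|A_J|\le1$ and $A_J\subseteq A\cap C_v$, Eq. (4) follows.

*Combining the Bounds.* Apply Eq. (4) to $A=\{i\in S_v:f(i\mid U_v)>\tau\}$ and integrate over $\tau\ge0$. This gives
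$$\mathbb E\max_{i\in C_v}f(i\mid U_v)\ge\Big(\frac\alpha D\Big)^J\,\mathbb E\sum_{i\in S_v}f(i\mid U_v)\ge\frac{\alpha^{J+1}}{D^J}\,\mathbb E\sum_{i\in V}y_if(i\mid U_v).$$
The second inequality holds because $S_v$ is independent of $U_v$ and $\Pr[i\in S_v]\ge\alpha y_i$. Summing over the $D^J$ leaves in Eq. (3) yields $m_J\ge\alpha^{J+1}\,\mathbb E\sum_iy_if(i\mid U)$. Subadditivity gives $\mathbb Ef(U)\le(D-1)\sum_{j<J}m_j$. Therefore
$$\mathbb E\,\ell_{f,U}(y)\le(D-1)\sum_{j<J}m_j+\alpha^{-(J+1)}m_J=\frac{\mathbb Ef(S)}\beta,$$
which proves Lemma 1.

The sandwich claim of Thm. 1 follows from $\ell_{f,U}\ge f^*$. For the regret claim, let $\ell_t=\ell_{f_t,U_t}$, whose gradient lies in $[0,1]^V$. For any $S^\star\in\mathcal X$, Lemma 1 applied conditionally on $y_t$ gives
$$\beta f_t(S^\star)-\mathbb Ef_t(S_t)\le\beta\,\mathbb E\big[\ell_t(\mathbf 1_{S^\star})-\ell_t(y_t)\big].$$
Since $\mathcal P$ is deterministic, its regret bound holds for every realization of $\ell_1,\dots,\ell_T$. Summing over $t$ completes the proof. ∎

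## B Proof of Lemma 2

*The Rounding.* Let $\lambda=(1-\varepsilon)\gamma$. Given $y\in\mathcal Y$, define $U_j=\{i:\lambda py_i>j\}$ for $j=0,\dots,p-1$. Independently draw a uniformly random polynomial $h$ of degree at most $k$ and a uniformly random permutation $\sigma$ of $P$. Set
$$W=\bigcup_{a\in P}\big(U_{\sigma(a)}\cap h^{-1}(a)\big).$$
The rounding returns $W$ if $g(W)\le B$. Otherwise it *fails* and returns $\emptyset$.

*Limited Independence.* Given $k+1$ distinct points, each of them has a product of $k$ affine functions that equals $1$ there and $0$ at the others. Evaluation at these points is thus a surjective linear map, so the values of $h$ are uniform and $(k+1)$-wise independent. Given $\sigma$, we have $i\in W$ exactly when $h(i)$ lies in a prescribed set of $\lceil\lambda py_i\rceil$ values. Hence the events $i\in W$ are $(k+1)$-wise independent, with probabilities
$$x_i=\lceil\lambda py_i\rceil/q\ge\lambda(p/q)\,y_i.$$

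*Value of $W$.* Let $\Psi$ have degree at most $\Delta$ and threshold $1$. We claim that
$$\mathbb E\Psi(W)\ge\Big(\alpha_\Delta-\frac1{(k+2)!}\Big)\Psi(x).\tag{5}$$
If $\sum_iw_ix_i>1$, scale $w$ down until this sum is $1$. This leaves $\Psi(x)$ unchanged and does not increase $\Psi(W)$. We may thus assume $\nu:=\sum_iw_ix_i=\Psi(x)\le1$.

Mark each $i\in W$ independently with probability $w_i$. Given $W$, the probability that some element is marked is at most $\Psi(W)$. The marking events are $(k+1)$-wise independent, with probabilities $w_ix_i$. Let $e_j$ be the $j$th elementary symmetric polynomial in these probabilities. Since $k+1$ is even, the Bonferroni inequalities give
$$\mathbb E\Psi(W)\ge\sum_{j=1}^{k+1}(-1)^{j-1}e_j\ge1-\prod_i(1-w_ix_i)-e_{k+2}.$$
Here the second step applies them to fully independent events with the same probabilities. We have $e_{k+2}\le\nu/(k+2)!$. As in [20], the AM–GM inequality and concavity give $1-\prod_i(1-w_ix_i)\ge1-(1-\nu/\Delta)^\Delta\ge\alpha_\Delta\nu$. This proves Eq. (5).

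*Probability of Failure.* By (F1), $\hat g(y)\le B$. Since $g(\{i:y_i>\tau\})$ is nonincreasing in $\tau$,
$$\sum_{j=1}^{p-1}g(U_j)\le\lambda p\,\hat g(y)\le\lambda pB.$$
Fix a nonconstant $h$. Let $M_{a,j}=g(U_j\cap h^{-1}(a))$ for $j\ge1$, and let $M_{a,0}=0$. By (S2), each entry is at most $\eta$. By (S1), the entries sum to at most $(1-\varepsilon)pB$.

Condition also on $\sigma(a_0)=j_0$, for arbitrary $a_0,j_0\in P$, and let $G=\sum_{a\ne a_0}M_{a,\sigma(a)}$. This sum omits only the slices indexed by $a_0$ and $\sigma^{-1}(0)$, so $g(W)\le G+2\eta$. The rest of $\sigma$ is a uniform bijection between two sets of size $p-1$. With $\mu=\mathbb EG$, it follows that
$$\mu\le\frac{(1-\varepsilon)pB}{p-1},\qquad\mathbb EG^2\le\eta\mu+\frac{p-1}{p-2}\,\mu^2.$$
The two terms in the second bound account for the diagonal and off-diagonal products in $G^2$. For large $K$ we have $\mu+2\eta\le(1-\varepsilon/2)B$. Chebyshev's inequality then bounds the conditional probability of failure by
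$$\frac4{\varepsilon^2}\Big(\frac\eta B+\frac1{p-2}\Big)\le\frac\varepsilon2 .$$

The event $i\in W$ is a disjoint union of events of the form $\{h=h_0,\ \sigma(h_0(i))=j_0\}$. The nonconstant part of $h$ is independent of $(h(i),\sigma)$, and it is zero with probability at most $1/q\le\varepsilon/2$. Consequently,
$$\Pr[\text{fail}]\le\varepsilon,\qquad\Pr[\text{fail and }i\in W]\le\varepsilon x_i\quad\text{for all }i.$$

*Cost of Failure.* For the original weights, $\Psi(W)\le1$ and $\Psi(W)\le w(W)$. The last two bounds therefore give $\mathbb E[\Psi(W)\mathbf 1_{\text{fail}}]\le\varepsilon\min\{1,\sum_iw_ix_i\}=\varepsilon\Psi(x)$. Subtract this from Eq. (5) and use $\Psi(x)\ge\lambda(p/q)\Psi(y)$ to obtain the lemma. ∎

## C Proof of Lemma 3

*Property (S1).* For $a\in P$, let $L_a$ be the univariate polynomial of degree $p-1$ that equals $1$ at $a$ and $0$ on $P\setminus\{a\}$. If $\phi$ has degree at most $s$, then $L_a(h)\phi$ has degree at most $s+kp$. This product agrees with $\phi$ on $h^{-1}(a)$ and vanishes on the other slices indexed by $P$. Spaces of functions with disjoint supports form a direct sum, so
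$$\sum_{a\in P}\rho_s(U\cap h^{-1}(a))\le\rho_{s+kp}(U\cap h^{-1}(P))\le\rho_{s+kp}(U).$$
Multiply by $(1-\xi)\xi^s$ and sum over $s\ge0$. The right-hand side is then at most $\xi^{-kp}H(U)=H(U)/\gamma$.

*Property (S2).* Order monomials by degree, breaking ties lexicographically. Let $\mathbf m$ be the leading monomial of $h-a$. Its exponents $m_1,\dots,m_d$ sum to at most $k$. As a function on $h^{-1}(a)$, any monomial that is divisible by $\mathbf m$, or is not reduced, is a linear combination of smaller monomials. By induction, $\rho_s(h^{-1}(a))$ is at most the number of reduced monomials of degree at most $s$ that are not divisible by $\mathbf m$.

Thus $H(h^{-1}(a))$ is at most the sum of $\xi^{\deg}$ over the reduced monomials not divisible by $\mathbf m$. In each such monomial, some variable $j$ has exponent below $m_j$. The sum is therefore at most $\sum_jm_j\Lambda^{d-1}\le kH(V)/\Lambda$. ∎

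## D Proof of Lemma 4

Let $N_s=\rho_s(V)$, the number of reduced monomials of degree at most $s$. The *tilted law* selects a reduced monomial with probability $\xi^{\deg}/\Lambda^d$. Under this law the $d$ exponents are independent. We first find an integer $s^\star$ with
$$\Pr_{\text{tilted}}[\deg\le s^\star]\ge\tfrac12,\qquad N_{s^\star}/n\le e^{-\kappa d}\le\tfrac1{4q}.\tag{6}$$

*Regime I.* A tilted exponent equals $j$ with probability proportional to $\gamma^{j/(kq)}$. Its mean divided by $q$ converges to the mean of the density proportional to $\gamma^{z/k}$ on $[0,1]$. This density is strictly decreasing, so its mean is $\frac12-4\zeta$ for some $\zeta>0$.

For large $q$, a tilted exponent has mean at most $(\frac12-3\zeta)q$, while a uniform exponent has mean at least $(\frac12-\zeta)q$. Take $s^\star=\lfloor(\frac12-2\zeta)qd\rfloor$ and $\kappa=2\zeta^2$. By Hoeffding's inequality, both $\Pr_{\text{tilted}}[\deg>s^\star]$ and $\Pr_{\text{uniform}}[\deg\le s^\star]=N_{s^\star}/n$ are at most $e^{-\kappa d}$.

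*Regime II.* Here $\xi=e^{-1/p}$, so a tilted exponent has mean at most $\xi/(1-\xi)\le p$. Take $s^\star=2pd$. Markov's inequality gives the first part of Eq. (6). For large $q$,
$$N_{s^\star}\le\binom{s^\star+d}{d}\le\big(e(2p+1)\big)^d\le(10\delta q)^d=e^{-\kappa d}n.$$

*Constructing the Partition.* Translations of $V$ preserve $\rho_s$. A random translate of a basis of this matroid meets a set $U$ in $N_s|U|/n$ points on average. Hence $\rho_s(U)\ge N_s|U|/n$ for all $U$ and $s$.

We choose the parts one at a time. Let $U$ be the set of unused points, and let the next part $Z$ be a basis of $U$ with respect to $\rho_{s^\star}$. Since $|Z|\le N_{s^\star}\le n/(4q)$, we have $|U|\ge n/2$ throughout the first $2q$ steps.

A polynomial of degree at most $s^\star$ that vanishes on $Z$ also vanishes on $U$. Therefore $\rho_s(Z)=\rho_s(U)\ge N_s/2$ for $s\le s^\star$. For larger $s$, we have $\rho_s(Z)\ge\rho_{s^\star}(Z)\ge N_{s^\star}/2$. It follows that
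$$H(Z)\ge\frac{1-\xi}2\sum_{s\ge0}\xi^sN_{\min\{s,s^\star\}}=\frac{H(V)}2\Pr_{\text{tilted}}[\deg\le s^\star]\ge\frac{H(V)}4.$$
After $2q$ steps, add all remaining points to the first part. ∎

## E Proof of Theorem 2

*Construction.* Let $\varepsilon'=\varepsilon/4$. Use Regime I with $\gamma=1-\varepsilon'$ and an odd $k$ such that $1/(k+2)!\le\varepsilon'$. Let $m=\lfloor\log_4(2q)\rfloor$. By merging parts from Lemma 4, we obtain a partition of $V$ into $4^m$ sets $Z_z$ with $H(Z_z)\ge H(V)/4$. We index them by the matrices $z\in\{0,1\}^{m\times2}$.

For $I\in\{1,2\}^m$ and $\omega\in\{0,1\}^m$, let $V_{I,\omega}$ be the union of the parts $Z_z$ with $z_{j,I_j}=\omega_j$ for all $j$. For each $I$, these $2^m$ sets partition $V$. Define
$$f_I(S)=\sum_\omega H(S\cap V_{I,\omega}),\qquad g=2^{-m}\sum_If_I,\qquad B=(3/2)^mH(V),$$
and let $\mathcal X=\{S:g(S)\le B\}$.

*Part 1.* Apply Lemma 3 to each term of $g$. This shows that $g$ is $(\gamma,\eta)$-sliceable with $\eta=2^mkH(V)/\Lambda$. Since $(4/3)^m\le(2q)^{1/4}$ and $\Lambda\ge\gamma q$, we have $\eta/B\to0$ as $q\to\infty$. For large $q$, Lemma 2 with $\varepsilon'$ gives ratio at least $(1-\varepsilon')^2(\alpha_\Delta-2\varepsilon')\ge\alpha_\Delta-\varepsilon$.

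*Part 2.* If $I$ and $I'$ differ in $j$ positions, then $V_{I,\omega}$ meets exactly $2^j$ of the sets $V_{I',\omega'}$. Hence $f_{I'}(V_{I,\omega})\le2^jH(V)$. Averaging over $I'$ gives $g(V_{I,\omega})\le B$, so every $V_{I,\omega}$ is feasible.

Let $\bar I$ differ from $I$ in every position. Each intersection $V_{\bar I,\omega}\cap V_{I,\omega'}$ is a single part $Z_z$, so $f_I(V_{\bar I,\omega})\ge2^mH(V)/4$. For every $I$, the point $y=2^{-m}\mathbf 1_V$ is the average of the feasible sets $V_{\bar I,\omega}$ over $\omega$. Thus any concave $\tilde f_I$ that bounds $f_I$ from above on $\mathcal X$ has $\tilde f_I(y)\ge2^mH(V)/4$.

Each $f_I$ is a convex combination of the finitely many functions $S\mapsto\sum_\omega\rho_s(S\cap V_{I,\omega})$. These are rank functions of direct sums of matroids that are linear over $\mathbb F_q$. If they have sandwich ratio $\beta$ with a rounding $\Xi$, then so do the $f_I$, by taking convex combinations of the relaxations. As $\Xi(y)$ is always feasible,
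$$(3/2)^mH(V)\ge\mathbb E\,g(\Xi(y))=2^{-m}\sum_I\mathbb Ef_I(\Xi(y))\ge\beta\,2^mH(V)/4.$$
Therefore $\beta\le4(3/4)^m$. By Eq. (2), $m=\Omega(\sqrt{\ln n})$, and the theorem follows for all large primes $q$. ∎

## F Proof of Theorem 3

*The Base Instance.* We choose parameters according to $\alpha$.

- If $\alpha<1/100$, use Regime II with $\delta=10\alpha$, and let $\varepsilon=1/10$. Then $\kappa=\ln(1/(100\alpha))$, and the ratio in Lemma 2 is at least $0.12\delta=1.2\alpha$.
- If $\alpha\ge1/100$, use Regime I with $k=3$ and $\gamma=0.99$, and let $\varepsilon=0.01$. Then $\kappa>0\ge\ln(1/(100\alpha))$, and the ratio in Lemma 2 is at least $1/2$.

In both cases the ratio is at least $\alpha/(1-\alpha)$. Take $d$ as in Lemma 4 and $K$ as in Lemma 2, and set
$$\eta=kH(V)/\Lambda,\qquad B=K\eta,\qquad\mathcal X_0=\{S:H(S)\le B\},\qquad f=H/H(V).$$
By Lemmas 2 and 3, for large $q$ the family $\mathcal X_0$ has an $\frac\alpha{1-\alpha}$-rounding $\Xi_0$. Every $S\in\mathcal X_0$ has $f(S)\le Kk/\Lambda=O(1/q)$.

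*The Hidden Set.* Let $R$ contain each element independently with probability $\theta=1/(2q)$, and let $\mathcal X_R=\mathcal X_0\cup2^R$. A uniformly random part of the partition in Lemma 4 has the same marginals as $R$. By (F2),
$$\mathbb Ef(R)\ge(1-1/e)/4\ge1/7.\tag{7}$$

We round $y\in\mathrm{conv}(\mathcal X_R)$ as follows. If $y\in\mathrm{conv}(\mathcal X_0)$, return $\Xi_0(y)$. Otherwise, choose $y'\in\mathrm{conv}(\mathcal X_0)$ with $y\le y'+\mathbf 1_R$. Return $R$ with probability $\alpha$, and $\Xi_0(y')$ with probability $1-\alpha$. Threshold potentials are monotone and subadditive on $\mathbb R^V_{\ge0}$, so the expected value of $\Psi$ is at least $\alpha\Psi(\mathbf 1_R)+\alpha\Psi(y')\ge\alpha\Psi(y)$. Thus every $\mathcal X_R$ has an $\alpha$-rounding.

*A Single Query.* Let $m=\lfloor B/2\rfloor$. Since $B=Kk\Lambda^{d-1}$, $\Lambda=\Theta(q)$, and $d\to\infty$, we have $m=n^{1-o(1)}$, and $m\le n$ for large $q$. We claim that every fixed $w\in\mathbb R^V$ satisfies
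$$\Pr\Big[\max_{S\in\mathcal X_R}w(S)>\max_{S\in\mathcal X_0}w(S)\Big]\le e^{-m/2}.\tag{8}$$

Both families are downward-closed, so we may assume $w\ge0$. Let $A$ consist of the $m$ heaviest elements, and let $\omega$ be the smallest weight in $A$. Partition $V$ into $q$ parallel hyperplanes $E$. By (S2), $H(A\cup E)\le m+\eta\le B$ for each of them. Averaging gives
$$\max_{S\in\mathcal X_0}w(S)\ge w(A)+2\theta\,w(V\setminus A).$$
If $\omega=0$, then $w(R)\le w(A)$ and the event in Eq. (8) is empty. Otherwise let $v_i=\min\{1,w_i/\omega\}$, so that $w(R)\le\omega\,v(R)+w(A)-m\omega$. The event in Eq. (8) then implies
$$v(R)>m+2\theta\,v(V\setminus A)\ge2\theta\,v(V)+m/2.$$
We have $\mathbb Ee^{v(R)}\le e^{(e-1)\theta v(V)}\le e^{2\theta v(V)}$, so Markov's inequality proves Eq. (8).

Let the linear optimization oracle for $\mathcal X_R$ return the answer for $\mathcal X_0$ whenever that answer is still optimal. By Eq. (8), a fixed query changes its answer with probability at most $e^{-m/2}$.

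A fixed $y\notin\mathrm{conv}(\mathcal X_0)$ is strictly separated from $\mathcal X_0$ by some fixed $w$. By Eq. (8), it lies in $\mathrm{conv}(\mathcal X_R)$ with probability at most $e^{-m/2}$. This gives the same bound for rounding queries. It also covers membership queries, because $S\in\mathcal X_0$ exactly when $\mathbf 1_S\in\mathrm{conv}(\mathcal X_0)$.

*Adaptive Queries.* Count each played set as an additional membership query, so that there are at most $2e^{\sqrt n}$ queries. Fix the randomness of the policy and of $\Xi_0$, and run the policy on $\mathcal X_0$. The resulting queries do not depend on $R$. By a union bound, the run on $\mathcal X_R$ is identical except with probability $2e^{\sqrt n-m/2}=o(1/q)$.

When the runs agree, all played sets lie in $\mathcal X_0$. The expected total reward on $\mathcal X_R$ is therefore $O(T/q)$. By Eq. (7), the $\beta$-regret averaged over $R$ is at least $(\beta/7-O(1/q))T$. Some $R$ attains this average, and Eq. (2) completes the proof. ∎

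## G Proof of Proposition 1

Let $V$ be an $r\times r$ grid with rows $V_1,\dots,V_r$. Set $g(S)=\sum_j|S\cap V_j|^{1-\tau}$, $B=r^{1-\tau}$, and $\mathcal X=\{S:g(S)\le B\}$. Each row is feasible and $g(S)\ge|S|^{1-\tau}$, so the rank is $r$.

*The Gap.* Let $f(S)$ be the number of rows that $S$ meets. On $\mathcal X$ we have $f\le g\le r^{1-\tau}$. The point $\mathbf 1_V/r$ is the average of the rows, so it lies in $\mathcal Y$. It is also the average of the columns, so $f^*(\mathbf 1_V/r)\ge r$.

*The Rounding.* Given $y\in\mathcal Y$, draw $m$ independent feasible sets with marginals $y$. Keep each element of each sample independently with probability $1/(4\Delta)$, and let $W$ be the union of the kept elements. Return $W$ if it is feasible, and $\emptyset$ otherwise. Note that $(4\Delta)^\tau=\Delta/m$. Given the samples, subadditivity and Jensen's inequality yield $\mathbb Eg(W)\le m(4\Delta)^{\tau-1}B=B/4$.

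Let $\Psi$ have degree at most $\Delta$ and threshold $1$. As in Appendix B, we may assume $\nu:=\sum_iw_iy_i\le1$. Declare each element $i$ *active* independently with probability $w_i$. Call a pair $(i,l)$ *marked* if $i$ is active and is kept from the $l$th sample. This has probability $w_iy_i/(4\Delta)$. Given that $(i,l)$ is marked:

- another pair from the same sample is marked with probability at most $1/4$;
- a pair from another sample is marked with probability at most $m(\nu+1)/(4\Delta)\le1/4$;
- we have $\mathbb Eg(W)\le1+B/4$, so $W$ is infeasible with probability at most $1/3$ once $B\ge12$.

With conditional probability at least $1/6$, therefore, $W$ is feasible and $(i,l)$ is the only marked pair. These events are disjoint for different pairs, so the output contains an active element with probability at least $m\nu/(24\Delta)=\alpha\Psi(y)$. Given the output $S$, this probability is at most $\Psi(S)$. Hence $\mathbb E\Psi(S)\ge\alpha\Psi(y)$. ∎
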